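# The Load Limits of Repeated Energy-Efficient Power Control over Static Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple access channel is considered in which $K$ selfish transmitters repeatedly choose their powers to maximize their discounted energy-efficiency, $\lambda$ being the stopping probability. Le Treust and Lasaulce constructed a cooperative equilibrium of this game for light loads. We determine how far beyond these loads any equilibrium can go. The channel gains are constant, the efficiency function satisfies a regularity condition met by the two usual models, and the power cap tends to infinity before any other limit is taken. With pure strategies, the largest number of transmitters for which the equilibrium welfare (the sum of normalized utilities) need not vanish is $(G+o(1))/\lambda$ as $\lambda\to0$. With mixed strategies there is no such threshold on $\lambda K$. As $K\to\infty$ and $\lambda K\to z>0$, the best equilibrium welfare converges to the value $\Psi(z)>0$ of a linear program, which has exact order $ze^{-\kappa z}$ for large $z$. Formulas are given for $G$ and $\kappa$. The bound $\Psi$ holds under any monitoring structure and any correlation device. It is approached by Nash equilibria, not shown to be subgame perfect, which use only individual channel state information and the exact total received power.

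## I. Introduction

The energy-efficiency of a wireless link can be measured by the number of bits it delivers per joule. Goodman and Mandayam [1] studied the power control (PC) game in which every transmitter of a multiple access channel maximizes this quantity. Its Nash equilibrium (NE) is inefficient and tolerates only a small load. Each transmitter aims at a fixed signal-to-interference plus noise ratio (SINR) $\beta^*$, and when $(K-1)\beta^*\ge1$ all powers are driven to their maximum. Le Treust and Lasaulce [2] showed that repeating the game supports a more efficient operating point (OP), using only individual channel state information (CSI) and a public signal. Their punishment is the non-saturated one-shot NE, so their analysis stops at the same load. Their simulations show the largest gains just below it.

Later works on this model give sufficient conditions for particular cooperation plans. User selection is studied in [3], together with a Folk theorem for a fixed number of patient players, and a cross-layer utility is studied in [4]. In a related spectrum sharing model, [5] finds the Pareto-optimal equilibrium utilities and a discount threshold for reaching them by time sharing. To our knowledge, the best welfare over all equilibria of a heavily loaded network has not been determined. Anti-Folk theorems for large games such as [6] do not apply, since they rely on noise in the monitoring. Our contributions, for static channels and a large power cap, are the following.

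1. We find the asymptotic user capacity $G/\lambda$ of pure strategies, which is the class considered in [2]. A subgame perfect turn-taking plan attains it. By comparison, the OP of [2] supports only $O(\ln(1/\lambda))$ users for the efficiency function $e^{-c/x}$.
2. We bound the welfare of every equilibrium, whatever the players observe, and show that the bound is tight as $K\to\infty$ with $\lambda K\to z$. Tightness holds under the information assumptions and the Nash equilibrium notion of [2].
3. We show that this limit is positive for every $z$, and determine it up to a constant factor for large $z$.

Several ingredients come from earlier work. Adding up the players' incentive constraints is the classical argument for repeated price competition [7]. The idea that a secret random action deters deviations by inactive players is taken from Kawai, Nakabayashi and Ortner [8], whose work on bidding rings is the closest to ours in method; see also [9]. In [8] one designated winner randomizes his bid. Here several transmitters have to randomize jointly, with no communication link and no side payments. Secret correlation through imperfect monitoring is studied in [10], secrecy from anonymous or superposed transmissions in [11], [12], and signalling through power levels in [13].

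Sec. II describes the model and Sec. III the repeated game. The results are stated and discussed in Sec. IV and evaluated in Sec. V. Sec. VI concludes, and the proofs are given in the appendices.

## II. System model

### A. Signal model

Transmitter $i\in\{1,\dots,K\}$ has power $p_i$, rate $R_i$ and a constant channel gain $g_i$, as in the fast PC scenario of [2]. The noise variance is $\sigma^2$. Under single-user decoding, the energy-efficiency of transmitter $i$ is $R_if(\mathrm{SINR}_i)/p_i$, where
$$\mathrm{SINR}_i=\frac{p_i|g_i|^2}{\sigma^2+\sum_{j\ne i}p_j|g_j|^2}.$$

Throughout the paper, $f:[0,\infty)\to[0,1]$ is continuously differentiable and nondecreasing, with $f(0)=0$. The ratio $f(x)/x$ is strictly increasing up to a point $\beta^*>0$ and strictly decreasing afterwards. We also assume that
$$L=\sup_{x>0}\frac{(1+x)^3f'(x)}{x}<\infty,\tag{1}$$
which implies $f(x)\le Lx^2/2$. These conditions hold for the two functions used in [2], namely $(1-e^{-x})^M$ with $M\ge2$ and $e^{-c/x}$ with $c>0$. A CDMA spreading factor $N$ is covered by replacing $f(x)$ with $f(Nx)$ and $\sigma^2$ with $N\sigma^2$.

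### B. Review of the one-shot power control game

As in [2], we work with received powers and normalized utilities. We set $a_i=p_i|g_i|^2/\sigma^2$ and divide the energy-efficiency by $R_i|g_i|^2/\sigma^2$. The received powers have a common cap $A$.

**Definition 1 (Normalized PC game).** *Player $i$ chooses $a_i\in[0,A]$ and obtains*
$$u_i(a)=\frac1{a_i}f\Big(\frac{a_i}{\omega-a_i}\Big),\qquad \omega=1+\sum_ja_j,$$
*with $u_i(a)=0$ if $a_i=0$. The welfare of the profile is $w(a)=\sum_iu_i(a)$.*

The utilities are continuous and lie in $[0,\bar u]$, where $\bar u=f(\beta^*)/\beta^*$. Against a level $I\ge1$ of noise plus interference, the best reply is $\min(\beta^*I,A)$. If $\beta^*I>A$, then $\bar u/I<1/A$. In all cases, therefore,
$$\frac{\bar u}{I}-\frac1A\le\max_{0<b\le A}\frac{f(b/I)}{b}\le\frac{\bar u}{I}.\tag{2}$$
When $(K-1)\beta^*\ge1$, the profile $(A,\dots,A)$ is a one-shot NE, and it gives each player at most $1/A$.

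## III. Moving to heavily loaded repeated PC games

### A. Strategic information assumptions

Our constructions use the assumptions of [2]. Each transmitter knows his own gain, so that he can choose $a_i$. After each stage, every transmitter, silent or not, observes the public signal $\omega$ exactly. There is no mediator, public lottery or side channel.

### B. Repeated game formulation

**Definition 2 (Strategies and utilities).** *A pure strategy maps the past public signals and the player's own past actions to an action. A mixed strategy may also use the player's private, independent randomization. With $0<\lambda<1$ and $\delta=1-\lambda$, the utility of player $i$ is*
$$v_i=\lambda\sum_{t\ge1}\delta^{t-1}\,\mathbb E\,u_i(a(t)),$$
*and the welfare is $\sum_iv_i$.*

An NE is a joint strategy from which no unilateral deviation is profitable. We call it subgame perfect if it depends only on the public history and is an NE after every such history. Following [2], we are interested in a large power cap.

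**Definition 3 (Best equilibrium welfare).** *$W^{\rm p}(K,\lambda)$ is the upper limit, as $A\to\infty$, of the supremum of the welfare over pure NE. $W^{\rm m}(K,\lambda)$ is the same quantity for mixed NE.*

## IV. Equilibrium analysis of the repeated PC game

### A. Operating points and their random versions

We first note that the OP of [2], at which all received powers are equal, has a limited reach whatever punishment is used.

**Proposition 4 (Equal-power plans).** *Let $(K-1)\beta^*\ge1$. Suppose that playing a fixed profile with equal positive powers at every stage is an NE outcome for arbitrarily large $A$. Then $\lambda\bar u\le(K-1)f\big(\frac1{K-1}\big)$.*

The proof is in App. A. Such plans thus support $O(\lambda^{-1/(M-1)})$ users for $(1-e^{-x})^M$, and $O(\ln(1/\lambda))$ users for $e^{-c/x}$.

To describe general profiles, call $s_i=a_i/\omega$ the *share* of player $i$. Define, with $h(0)=0$,
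$$h(s)=\frac1sf\Big(\frac s{1-s}\Big),\qquad \ell(s)=\ln\left(1+\frac{h(s)}{\max\{\bar u,\ \frac{\bar u}{1-s}-h(s)\}}\right).$$
Then $u_i=h(s_i)/\omega$. The constants in our results are
$$G=\sup\sum_r\ell(s_r),\qquad H=\sup\sum_rh(s_r),\qquad J=\int_0^\infty\frac{f(x)}{x^2}\,dx,\qquad\kappa=\frac JH,\tag{3}$$
where the suprema run over finite families of positive numbers with $\sum_rs_r<1$.

By (1), the derivative of $s\mapsto f(s/(1-s))$ is at most $Ls$. Hence $h(s)\le Ls/2$ and $h'(s)\le L$. All four constants are therefore positive and finite, and
$$G\le H/\bar u,\qquad w(a)\le H/\omega.\tag{4}$$

A *random OP* is a compactly supported probability law $\mu$ on $\mathbb R_+^m$, for some $m\ge1$. Profiles of different lengths are identified by appending zeros. Set
$$W(\mu)=\mathbb E_\mu\,w(a),\qquad D(\mu)=\sup_{b>0}\ \mathbb E_\mu\frac{f(b/\omega)}{b}.$$
Thus $D(\mu)\in(0,\bar u]$ is what an additional transmitter can earn if he knows $\mu$ but not its realization. We call $\mu$ *feasible at $z$* if $W(\mu)\ge zD(\mu)$, and define
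$$\Psi(z)=\sup\{W(\mu):\ \mu\text{ is feasible at }z\}.\tag{5}$$
This is a linear program in $\mu$, with one constraint for each $b$.

**Proposition 5 (Order of $\Psi$).** *We have*
$$Je^{-L/H}\,ze^{-\kappa z}\ \le\ \Psi(z)\ \le\ \frac{e^2L}{\bar u}\,ze^{-\kappa z},$$
*where the lower bound holds for all $z>0$ and the upper bound for $z\ge1/\kappa$.*

The proof is in App. B. For the lower bound, the active transmitters keep fixed power ratios, and the total received power is uniformly distributed on an interval.

### B. Limits of the equilibrium strategies

**Theorem 6 (Pure strategies).**

*(i) If $\big(K-\lceil H/\bar u\rceil\big)\ln\frac1{1-\lambda}>G$, then $W^{\rm p}(K,\lambda)=0$.*

*(ii) For each $z\in(0,G)$ there are $w_z>0$ and $K_z$ with the following property. If $K\ge K_z$ and $\lambda K\le z$, then for all sufficiently large $A$ there is a pure subgame perfect equilibrium with welfare $w_z$.*

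*Consequently, the largest $K$ with $W^{\rm p}(K,\lambda)>0$ is $(G+o(1))/\lambda$ as $\lambda\to0$.*

**Theorem 7 (Mixed strategies).**

*(i) For all $K$, $\lambda$ and $A$, every NE has welfare at most $\max\{\Psi(\lambda K),\lambda K/A\}$. This remains true under any monitoring structure and with any correlation or communication device.*

*(ii) Under the information assumptions of Sec. III-A, if $K\to\infty$ and $\lambda K\to z\in(0,\infty)$, then*
$$W^{\rm m}(K,\lambda)\longrightarrow\Psi(z).$$

The proofs are in App. C and App. D. We now interpret these results.

□ *Comment 1 (Role of the load).* The welfare stays bounded as $K$ grows, so the unnormalized value of future cooperation is $O(1/(\lambda K))$ for an average player. A silent player can earn about $\bar u/\omega$ at once. Raising all powers reduces this temptation, but by (4) it reduces the welfare as well. This explains the threshold in Theorem 6. When $\omega$ is secret and spread over many scales, every scale contributes to the welfare, whereas any one power chosen by a deviator is efficient on only a few of them.

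□ *Comment 2 (Cooperation plan).* In Theorem 7(ii), a small committee uses the channel during one frame and is then replaced. Its members agree on a secret schedule through small power variations, of which the others see only the sum. Later stages offset the effect of these variations on their utilities, so that randomizing is exactly optimal. In the limit, perfect monitoring and a mediator would bring no additional welfare.

□ *Comment 3 (Need for secrecy).* A public lottery alone does not remove the threshold. Consider an NE in which each profile is determined by the public history, lottery included. Let $\xi$ be the supremum over $t$ of the essential supremum of $1/\omega(t)$. Adding the conditional incentive constraints and using (2) and (4) gives $K(\bar u\xi-1/A)\le H\xi/\lambda$. The welfare is therefore $O(1/A)$ as soon as $\lambda K>H/\bar u$.

□ *Comment 4 (Punishment procedure).* In Theorem 6(ii), deviations are public and are punished by the one-shot NE. In Theorem 7(ii), some deviations are noticed only by a committee member, who then transmits at full power. We do not show that this reaction is sequentially rational. The equilibria are exact NE, like those of the finitely repeated game in [2].

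□ *Comment 5 (Fading).* Our constructions need constant gains, but Theorem 7(i) extends to fading. Suppose that each player knows his current gain, that each $|g_i|^2$ varies by a factor of at most $\chi$, and that the caps on received power are bounded and at least $A$. Normalized utilities then carry weights in $[1/\chi,1]$, and the same proof bounds the normalized welfare with $\lambda K/\chi$ in place of $\lambda K$.

## V. Numerical examples

Take $f(x)=e^{-c/x}$, for which $\beta^*=c$, $\bar u=1/(ec)$ and $J=1/c$.

⋆ Let $c\ge2$. The function $h(s)/s=e^{c-c/s}/s^2$ increases to $1$ on $(0,1)$, so $H=1$. The best limiting welfare has exact order $ze^{-z/c}$ for large $z$.

⋆ Let $c\to0$, which corresponds to a large spreading factor. Using $\lceil1/s\rceil-1$ equal shares gives
$$\sup_s\,(1-s)\frac{h(s)}s\le H\le\sup_s\frac{h(s)}s,$$
and the same holds for $\ell$ and $G$. Substituting $s=c/(y+c)$ yields
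$$H\sim\frac4{e^2c^2},\qquad\kappa\sim\frac{e^2c}4,\qquad G\sim\frac1c\max_{y>0}\,y\ln\big(1+ye^{1-y}\big)\approx\frac{1.12}c.$$
The one-shot game supports about $1/c$ users. For small $\lambda$ and $c$, repetition with pure strategies multiplies this number by about $1.12/\lambda$, and no pure equilibrium does better.

## VI. Conclusion

For static channels and a large power cap, the relevant load of the repeated PC game is $\lambda K$. Pure strategies sustain a nonvanishing welfare up to the asymptotic load $G$. Mixed strategies do so at every fixed load in a large network, at an exponential cost that no monitoring or mediation can reduce. It remains open whether $\Psi(z)$ can be approached by sequentially rational strategies without a mediator, and how much of it survives noise in the public signal. The exact limit under fading is also open.

## Appendix A. Proof of Proposition 4

Let $I=\omega-a_i$, and let $\gamma$ be the common SINR. Then $u_i=f(\gamma)/(\gamma I)$ and $\gamma<1/(K-1)\le\beta^*$. A deviator can play a best reply once and earns at least zero afterwards. By (2), $u_i/\lambda\ge\bar u/I-1/A$. Letting $A\to\infty$ gives $\lambda\bar u\le f(\gamma)/\gamma$. The claim follows because $f(x)/x$ increases on $(0,\beta^*]$. ∎

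## Appendix B. Proof of Proposition 5

*Lower bound.* Take positive shares $s_1,\dots,s_{m-1}$ with sum less than $1$, and let $H'=\sum_{r<m}h(s_r)$. Put $s_m=1-\sum_{r<m}s_r$. For $\omega\ge1$, the profile $a_r=(\omega-1)s_r$ has public signal $\omega$ and shares $(1-1/\omega)s_r$. Since $h'\le L$, its welfare is at least $(H'-L/\omega)/\omega$.

Let $\mu$ be the law of this profile when $\omega$ is uniform on $[1,B]$. Then
$$(B-1)W(\mu)\ge H'\ln B-L,\qquad (B-1)D(\mu)=\sup_{b>0}\int_{b/B}^{b}\frac{f(x)}{x^2}\,dx\le J.$$
Choose $\ln B=(zJ+L)/H'$. Then $W(\mu)\ge zJ/(B-1)\ge zD(\mu)$, so $\Psi(z)\ge zJ/B$. Letting $H'\to H$ proves the bound.

*Upper bound.* Let $\mu$ be feasible at $z$, and write $W=W(\mu)$ and $D=D(\mu)$. Taking $b=\beta^*y$ in the definition of $D$ gives $\mathbb P(\omega\le y)\le Dy/\bar u$. Hence
$$\mathbb E\,\omega^{-2}=\int_1^\infty2y^{-3}\,\mathbb P(\omega\le y)\,dy\le\frac{2D}{\bar u}.$$
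Let $b_0=\bar u/L$ and $b_1=1/D$. We have $b_0<b_1$, because $D\le\bar u$ and $\bar u^2\le f(\beta^*)/\beta^{*2}\le L/2$. Integrate the inequality $D\ge\mathbb E f(b/\omega)/b$ against $db/b$ on $[b_0,b_1]$. Using $f(x)\le\min(1,Lx^2/2)$, we obtain
$$D\ln\frac{b_1}{b_0}\ge\mathbb E\left[\frac1\omega\int_{b_0/\omega}^{b_1/\omega}\frac{f(x)}{x^2}dx\right]\ge\mathbb E\left[\frac1\omega\Big(J-\frac{Lb_0}{2\omega}-\frac\omega{b_1}\Big)\right]\ge J\,\mathbb E\frac1\omega-2D.$$
By (4), $W\le H\,\mathbb E(1/\omega)$. With $C=e^2L/\bar u$, this gives
$$\kappa W\le D\ln(C/D).$$
Since $W\ge zD$, it follows that $D\le Ce^{-\kappa z}$. The function $x\ln(C/x)$ increases on $(0,C/e]$. For $\kappa z\ge1$ we conclude that $W\le Cze^{-\kappa z}$. ∎

## Appendix C. Proof of Theorem 6

*Statement (i).* Let $k_0=\lceil H/\bar u\rceil$ and $d=K-k_0\ge1$. For $x\in\mathbb R_+^K$, let $P(x)$ be the product of the $d$ largest coordinates of $x$. For every $y>0$,
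$$P(x)\le y^{-k_0}\prod_{i=1}^K\max(x_i,y),\tag{6}$$
with equality when $y$ is the $d$-th largest coordinate. The following lemma limits the effect of one stage on this product.

**Lemma 8.** *Let $a$ be a profile. Suppose that $x_i\ge\bar u/(\omega-a_i)$ and $x_i'=x_i-u_i(a)>0$ for all $i$. Then $P(x)\le e^GP(x')$.*

*Proof.* Since $P$ is homogeneous, we may measure $x$ and $x'$ in units of $\bar u/\omega$. With $\theta_i=h(s_i)/\bar u$, we then have
$$x_i=x_i'+\theta_i\ge\frac1{1-s_i}\ge1,\qquad\sum_i\theta_i\le k_0.$$
Let $y$ be the $d$-th largest coordinate of $x'$. Put $y_+=\max(y,1)$ and $y_i=\max(x_i',y)$. Then $y_i+\theta_i\ge\max(x_i,y_+)$. Applying (6) to $(x,y_+)$, and its equality case to $(x',y)$, gives
$$\ln\frac{P(x)}{P(x')}\le\sum_i\ln\Big(1+\frac{\theta_i}{y_i}\Big)-k_0\ln\frac{y_+}{y}.\tag{7}$$

Note that $y_i\ge\frac1{1-s_i}-\theta_i$. If $y_i\ge1$, the $i$-th term of the sum is therefore at most $\ell(s_i)$. If $y_i<1$, then $y_+=1$ and $\ell(s_i)=\ln(1+\theta_i)$. In that case, since $y_i+\theta_i\ge1$,
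$$\ln\Big(1+\frac{\theta_i}{y_i}\Big)-\ell(s_i)=\int_{y_i}^1\frac{\theta_i\,dt}{t(t+\theta_i)}\le\theta_i\ln\frac1{y_i}\le\theta_i\ln\frac{y_+}y.$$
The right side of (7) is thus at most $\sum_i\ell(s_i)+(\sum_i\theta_i-k_0)\ln(y_+/y)\le G$. ∎

Now let $a(t)$ be the path of a pure NE, with $A\ge1$. Define
$$x_i(t)=\frac1A+\sum_{k\ge0}\delta^ku_i(a(t+k)).$$
Player $i$ can conform before stage $t$, play a best reply at stage $t$, and earn at least zero afterwards. By (2), $x_i(t)\ge\bar u/(\omega(t)-a_i(t))$. Moreover,
$$x_i(t)-u_i(a(t))=\delta x_i(t+1)+\lambda/A>0.$$
The function $P$ is homogeneous of degree $d$ and Lipschitz on $[0,1+\bar u/\lambda]^K$. Lemma 8 therefore gives
$$P(x(t))\le e^G\delta^dP(x(t+1))+C'/A,$$
where $C'$ depends only on $f$, $K$ and $\lambda$. By hypothesis $e^G\delta^d<1$, so $\sup_tP(x(t))=O(1/A)$. Every coordinate of $x(t)$ is at least $\bar u/\omega(t)$. Hence, by (4),
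$$w(a(t))\le\frac H{\bar u}P(x(t))^{1/d}=O(A^{-1/d}),$$
uniformly over stages and equilibria. This proves (i).

*Statement (ii).* Choose positive shares $s_1,\dots,s_m$ with sum less than $1$ and $G'=\sum_r\ell(s_r)>z$. They are realized by the profile $a_r=s_r\omega$, where $\omega=1/(1-\sum_rs_r)$. Let $u_r$ be its utilities and $w_z$ its welfare.

Split the players into $m$ groups whose sizes satisfy $|n_r-K\ell(s_r)/G'|<1$. For large $K$ and all $\lambda\le z/K$, we have $n_r\ge1$, $n_r\ln(1/\delta)<\ell(s_r)$ and $(K-1)\beta^*\ge1$. The members of group $r$ take turns transmitting at $a_r$, one per stage, and are silent otherwise. After any signal other than $\omega$, everybody plays the one-shot NE $(A,\dots,A)$ forever.

At any cooperative stage, the discounted sum of the later utilities of a member of group $r$ is at least
$$\frac{u_r}{\delta^{-n_r}-1}>\frac{u_r}{e^{\ell(s_r)}-1}=\max\Big\{\frac{\bar u}\omega,\ \frac{\bar u}{\omega-a_r}-u_r\Big\}.$$
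By (2), the right side bounds his immediate gain from deviating, whether he is silent or active. Any unilateral deviation changes the signal, and the deviator then earns a discounted total of at most $1/(\lambda A)$. Since the inequality is strict, no deviation is profitable for large $A$. ∎

## Appendix D. Proof of Theorem 7

*Statement (i).* Let $\mu_t$ be the law of $a(t)$ in an NE, and let $\overline W=\sup_tW(\mu_t)$. The equilibrium welfare is at most $\overline W$.

Under any information structure, player $i$ can conform before stage $t$ and then play a fixed $b\in(0,A]$. This does not affect the others' actions at stage $t$. Utilities are nonnegative and $f$ is nondecreasing, so
$$\sum_{k\ge0}\delta^k\,\mathbb E\,u_i(a(t+k))\ge\mathbb E_{\mu_t}\frac1bf\Big(\frac b{\omega-a_i}\Big)\ge\mathbb E_{\mu_t}\frac{f(b/\omega)}b.$$
Summing over $i$ yields
$$\overline W\ge\lambda K\,\mathbb E_{\mu_t}\frac{f(b/\omega)}b.\tag{8}$$
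Suppose that $\overline W>\lambda K/A$. Then (8) also holds for $b>A$, because $f\le1$. By weak compactness, the closure of $\{\mu_t\}$ contains a law $\mu$ on $[0,A]^K$ with $W(\mu)=\overline W$. Inequality (8) passes to the limit for each $b$. Thus $\mu$ is feasible at $\lambda K$, and $\overline W\le\Psi(\lambda K)$.

*Statement (ii).* We proceed in six steps.

**Step 1 (Reduction).** By Proposition 5, some law $\nu$ is feasible at $z+1$, so $W(\nu)-zD(\nu)\ge D(\nu)>0$. If $\mu$ is feasible at $z'\le z$, then $W(\mu)-zD(\mu)\ge-(z-z')\bar u$. Since $W$ is linear and $D$ is convex, the law $(1-\alpha)\mu+\alpha\nu$ satisfies $W>zD$ whenever
$$(z-z')\bar u/D(\nu)<\alpha<1.$$
Its welfare is at least $(1-\alpha)W(\mu)$. It follows that the nonincreasing function $\Psi$ is left-continuous, so (i) gives $\limsup W^{\rm m}\le\Psi(z)$. It also follows that $\Psi(z)$ is approached by laws satisfying $W>zD$.

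Take such a law, round all powers up to a fine grid, and raise them slightly more so that distinct atoms have distinct signals $\omega$. This does not increase $D$, and it changes $W$ arbitrarily little.

We may therefore fix a law $\mu$ on $\mathbb R_+^m$ with $q$ atoms having distinct signals, such that $W>zD$, where $W=W(\mu)$ and $D=D(\mu)$. It suffices to construct equilibria with welfare arbitrarily close to $W$ or larger.

**Step 2 (The plan).** Fix a power $\Pi\ge\max(\beta^*,2\bar u/D)$. Let $\rho=f\big(\frac\Pi{1+m\Pi}\big)/\Pi>0$, and fix an integer $T$ with $T\rho\ge(6m+4)\bar u$. Take $n$ so large that, with $n_0=n+5m+T$, we have $nW/n_0>zD$. Put $\Delta=\delta^{n_0}$. Far enough along the sequence $(K,\lambda)$,
$$K\ge2m+2,\qquad\Delta\ge\frac12,\qquad\frac{\Delta^4nW}{n_0\lambda K}>D.\tag{9}$$
A small $\varepsilon>0$ is specified below. The cap $A$ is chosen last and exceeds all powers used in the plan.

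A *schedule* is a list of $n$ atoms of $\mu$. We identify schedules with the integers modulo $Q=q^n$.

Time is divided into frames of $n_0$ stages. In each frame, a committee of $m+1$ players occupies seats $0,\dots,m$, and the other players are *idle*. The player in seat $0$ is the *dealer*. A player is silent unless stated otherwise. A frame has four phases.

1. *Signalling.* For $j=1,\dots,m$ in turn, three stages are played.
   - (a) The dealer and seat $j$ privately draw $X_j$ and $Y_j$, uniform on $(0,1)$, and transmit at $\Pi+\varepsilon X_j$ and $\Pi+\varepsilon Y_j$. The signal reveals $Z_j=X_j+Y_j$. Each of the two infers the other's number by subtraction.
   - (b) Each of the two transmits at the power he has inferred for the other. The signal of stage (a) is thus repeated.
   - (c) Cut the interval $(\max(0,Z_j-1),\min(1,Z_j))$ into $Q$ equal parts, and let $k_j$ be the index of the part containing $X_j$. The dealer transmits at $\Pi+\varepsilon C_j/Q$, where $C_j=(S+k_j)\bmod Q$. Here $S$ is a schedule of law $\mu^{\otimes n}$, which he draws privately at this stage for $j=1$ and keeps for the frame. Seat $j$ recovers $S$.
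2. *Data.* During $n$ stages, seats $1,\dots,m$ play the profiles listed in $S$.
3. *Compensation.* For each $j$ there is one stage for the dealer and one for seat $j$. The player concerned transmits alone, at a power $b\in[\Pi,3\Pi]$. This power makes the discounted sum of his utilities, over this stage and the three signalling stages of index $j$, equal to its value for $\varepsilon=0$ and $b=2\Pi$.
4. *Reward.* During $T$ stages, all $m+1$ members transmit at $\Pi$. Each earns $\rho$ per stage.

The compensating power exists and is unique when $\varepsilon$ is small. Indeed, the amount to be offset tends to zero uniformly with $\varepsilon$, the discount weights within a frame lie in $[1/2,1]$, and $f(b)/b$ is continuous and strictly decreasing on $[\Pi,3\Pi]$. Both the dealer and seat $j$ can compute this power, since both know $X_j$, $Y_j$ and $C_j$.

The first committee is fixed. Each subsequent committee is an ordered list of $m+1$ players who are idle in the current frame. It is read from $Z_1$ through a fixed partition of $(0,2)$ that makes all such lists equally likely.

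We call $X_j$, $Y_j$ and $S$ the *free choices*. A player whose own history cannot arise under the plan, for any values of the free choices, *raises the alarm*: he transmits at $A$ forever. Once another player does so, a deviator earns a discounted total of at most $\bar u/(\lambda A)$.

**Step 3 (Value of conforming).** From now on, values are discounted sums without the factor $\lambda$. Let $r_j$ be the expected value earned by seat $j$ during one frame. Then $\Gamma=\sum_jr_j\ge\Delta nW$. Since $1-\Delta\le n_0\lambda$, the welfare of the plan is
$$\frac{\lambda\Gamma}{1-\Delta}\ge\frac{\Delta n}{n_0}W.\tag{10}$$

At the start of a frame, all idle players have the same continuation value $U$, and seat $j$ has the value $r_j+\Delta U$. Adding these values gives $\Gamma/(1-\Delta)\le\Gamma+KU$, so
$$U\ge\frac{\Delta^2nW}{n_0\lambda K}.$$
Every role is worth at least $\Delta U$ at the start of the next frame. Thus, at any stage, conforming is worth at least
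$$\Delta^2U>D,\tag{11}$$
where we used (9). For a committee member before the reward phase, it is also worth at least
$$\Delta T\rho\ge(3m+2)\bar u.\tag{12}$$

**Step 4 (Changing the free choices).** Call an action *allowed* if the plan prescribes it for some value of the player's current free choice, or simply prescribes it when he has no choice to make. We claim that all strategies using only allowed actions give a player the same expected utility.

Because of the compensation phase, the dealer's value in a frame is a constant. The value of seat $j\ge1$ is a constant plus a function of $S$, and he has no influence on the law of $S$. A committee member is always idle in the next frame. An idle player has no free choice, and he obtains each seat in the next frame with probability $1/(K-m-1)$. Neither the law of a player's sequence of roles nor his expected value in each role depends on his choices, which proves the claim.

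**Step 5 (Detection).** Consider the first non-allowed action of a single deviator. There are three cases.

*Case 1: a player other than the dealer and seat $j$ transmits in stage (a).* Write his power as $\varepsilon y$, with $y>0$. The pair infer the numbers $Y_j+y$ and $X_j+y$. Unless the alarm is raised at once, they use these numbers in stage (b). The deviator can only add power, so the signal of stage (b) exceeds that of stage (a) by at least $\varepsilon y$. The alarm follows.

*Case 2: the dealer makes a valid announcement to a seat $j\ge2$ that decodes to a schedule different from that of seat $1$.* Suppose that the data phase is reached without an alarm. At a stage where all decoded schedules agree, any transmission by the dealer is noticed. At the first stage where they disagree, two seats expect different signals, so at least one of them raises the alarm. Before being punished, the dealer thus earns a positive utility in at most $3m$ signalling stages and one data stage.

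*Case 3: any other non-allowed action.* Another committee member notices it in the same stage:

- In stage (a), the deviator's partner infers a number outside $(0,1)$.
- In stage (b), the signal fails to repeat.
- In stage (c), the dealer notices any added power, and seat $j$ notices any announcement outside the $Q$ valid ones.
- In the other phases, at least two members know the exact signal to expect.

**Step 6 (Other deviations).** Take any strategy of one player. Modify it so that, at the moment of his first non-allowed action, he follows the plan instead and does so from then on. By Step 4, the modified strategy earns the utility of the plan. It remains to show that the modification does not lower his conditional value at that moment.

*A committee member before the reward phase.* By Step 5, deviating is worth at most $(3m+1)\bar u+\bar u/(\lambda A)$. For large $A$, this is less than (12).

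*A committee member in the reward phase, or an idle player outside the data phase.* He has at most two stages before being punished, and he faces an interference of at least $\Pi$ in each. Deviating is worth at most
$$\frac{2\bar u}\Pi+\frac{\bar u}{\lambda A}\le D+\frac{\bar u}{\lambda A}.$$

*An idle player in the data phase.* Given $Z_j$, the number $X_j$ is uniform on the interval used in stage (c). The keys $k_1,\dots,k_m$ are therefore uniform, mutually independent, and independent of $(S,Z_1,\dots,Z_m)$. It follows that the whole record $(Z_j,C_j)_{j\le m}$ is independent of $S$, as are the earlier frames. The earlier data stages reveal only earlier entries of $S$. Given the player's information, the current profile thus has law $\mu$. Any power earns him at most $D$ in expectation, and the alarm follows. Deviating is again worth at most $D+\bar u/(\lambda A)$.

In the last two situations, (11) shows that conforming is better for large $A$. The plan is therefore an NE for all sufficiently large $A$.

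Since $\Delta\to1$, inequality (10) gives $\liminf W^{\rm m}\ge nW/n_0$. Letting $n\to\infty$, and then letting $W$ approach $\Psi(z)$, completes the proof. ∎
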